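# The exact null-step complexity of restricted memory quasi-Newton bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted memory quasi-Newton bundle method replaces the bundle by one positive-definite operator and a few aggregate subgradients. We determine the worst-case performance of this design. In dimension $n$ and at accuracy $\varepsilon$, the best deterministic, linearly invariant method of this kind needs
$$\Theta\Big(n^2\ln\Big(1+\frac1{n^2\varepsilon^2}\Big)\Big)$$
consecutive null steps, whereas $O(n\ln(2/\varepsilon))$ suffice with a full bundle. The lower bound holds for every updating formula and every aggregation rule, even if the bundle grows by about $n/4$ elements between aggregations. At high accuracy it is attained by a semismooth function near any point of any Riemannian manifold. It also shows that the ellipsoid method is optimal among these methods for linear inequalities given by a separation oracle. The upper bound is attained with one stored vector and rank-one updates.

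## 1 Introduction

We study first-order methods for the problem
$$\min f(x),\quad x\in\mathcal M,$$
where $f$ is locally Lipschitz and $\mathcal M$ is a Riemannian manifold of dimension $n\ge2$. When a search direction gives no descent, a bundle method makes a *null step*: it stays at the current point, records a subgradient and tries another direction.

Keeping all these subgradients leads to large subproblems. Kiwiel [1] avoided this by aggregation. Lukšan and Vlček [2, 3] combined the aggregation of three subgradients with quasi-Newton updates, and a limited-memory version was given in [4]. Tang, Xing, Huang and Jian [5] carried this *restricted memory* design to manifolds. They proved global convergence, and observed numerically that the updates save iterations and that aggregation saves time. Two questions remain. How many null steps can a quasi-Newton operator save? Can it make up for the subgradients that aggregation discards?

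The known bounds leave a gap. With a fixed metric, aggregation needs $O(\varepsilon^{-2})$ null steps [6]; see [7] for null-step bounds on manifolds. With a full bundle, $O(n\ln(2/\varepsilon))$ suffice [8]. Cutting-plane methods with essentially this count now need only $O(n^2)$ operations per step [9, 10], but they store at least order $n$ cuts. The ellipsoid method [11, 12] stores one operator and one vector, and needs $O(n^2\ln(2/\varepsilon))$ steps.

Many other updates with comparable storage have been proposed. They include Shor's $r$-algorithm [12], deep and surrogate cuts [13], BFGS rescaling [14] and the subgradient ellipsoid method [15]. To our knowledge, none has a proven linear rate of better order than that of the ellipsoid method, and no lower bound excluded such a rate. The information bound of [11] is only of order $n\ln(1/\varepsilon)$. Memory-query tradeoffs [16–18] concern subquadratic memory, so they do not apply when a full matrix is stored.

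This paper closes the gap. The contributions are the following.

- We prove that every deterministic, linearly invariant method that keeps one operator and regularly aggregates its bundle to $k$ vectors can be forced to make
$$c\,\frac{n^2}{k}\ln\Big(1+\frac{k}{n^2\varepsilon^2}\Big)$$
null steps, where $c>0$ is absolute and $k\le n/(16\ln n)$ (Theorem 4.1). The method may store arbitrarily many scalars and need not maintain any enclosing set.
- We give a method with $k=1$ that matches this bound at every accuracy (Theorem 3.1). Thus, for bounded $k$, the operator improves the order of the worst case only when $\varepsilon$ is below $1/n$. At high accuracy, aggregation costs a factor of order $n$.
- We realize the lower bound by a system of linear inequalities (Corollary 4.1), and by a function on $\mathcal M$ for which no line search can help (Theorem 5.1).

Linear invariance holds for the BFGS and SR1 formulas and for the aggregation subproblem of [2, 3, 5]. It fails for the safeguards in those papers, and some assumption of this kind is unavoidable (Remark 2.1).

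The proof starts from the classical resisting oracle with orthogonal answers [11], which runs out of directions after $n$ steps. The new ingredient is a way to reuse directions indefinitely while the method changes the metric. Restricting the form of the iteration in order to pass the dimension barrier has a precedent in [19], for smooth problems.

Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 constructs the hard functions and treats limited memory, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Fix the stability center $x\in\mathcal M$. On $T_x\mathcal M$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Riemannian metric, and $a^\flat=\langle a,\cdot\rangle$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $\mathbf 1=\sum_j e_j$. Inequalities in $\mathbb R^m$ are componentwise.

A tuple $X=[x_1,\dots,x_m]$ of tangent vectors is regarded as a linear map $\mathbb R^m\to T_x\mathcal M$. Thus $X^*u=(\langle x_j,u\rangle)_j$ and $\|X\|_F^2=\sum_j\|x_j\|^2$, while $\|X\|$ is the operator norm. For a symmetric positive-definite operator $H$, the tuple is *$H$-orthonormal* if $X^*HX=I$.

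### 2.2 Null steps

Let $R$ be a retraction and $\hat f=f\circ R_x$. If $\hat f(\tau d)\ge\hat f(0)$ for some $\tau>0$, Lebourg's mean value theorem [20, Thm. 2.3.7] gives a Clarke subgradient $g$ of $\hat f$ on the segment with $\langle g,d\rangle\ge0$. Line searches aim at an approximate form of this inequality. We therefore model null steps as follows: at step $t$ the method proposes $d_t\in T_x\mathcal M$, and an oracle answers with $g_t\in T_x\mathcal M$.

**Definition 2.1.** Let $0<\varepsilon\le1$. Nonzero answers $g_1,\dots,g_N$ form an *$\varepsilon$-run* if there is a unit vector $u$ such that
$$\langle g_t,d_t\rangle\ge0\quad\text{and}\quad\langle g_t,u\rangle\ge\varepsilon\|g_t\|,\qquad t=1,\dots,N.$$

Such a $u$ exists exactly when no convex combination of the vectors $g_t/\|g_t\|$ has norm below $\varepsilon$. During an $\varepsilon$-run, the method has obtained neither descent nor this evidence of approximate stationarity.

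### 2.3 Restricted memory methods

**Definition 2.2.** A *method* keeps a symmetric positive-definite operator $H_t$ and a tuple $A_t$, starting from fixed $H_1$ and $A_1$. At step $t$ it proposes $d_t=H_tA_tc_t$. On receiving $g_t$, it forms
$$B_t=[A_t,g_t],\qquad \Gamma_t=B_t^*H_tB_t,$$
and sets
$$A_{t+1}=B_tC_t,\qquad H_{t+1}=\tau_t\big(H_t+H_tB_tM_tB_t^*H_t\big).\tag{1}$$
The vector $c_1$ is fixed. The vector $c_{t+1}$, the matrices $C_t$ and $M_t=M_t^\top$, and the number $\tau_t>0$ are arbitrary functions of $\Gamma_1,\dots,\Gamma_t$ for which $H_{t+1}$ is positive-definite.

Given $k\ge1$, step $t$ is a *compression step* if $A_t$ has at most $k$ vectors. The method has *memory $k$* if step 1 is a compression step, and so is at least one of any $\lceil n/4\rceil$ consecutive steps.

Let $N_k(n,\varepsilon)$ be the minimum, over all methods with memory $k$, of the length of the longest $\varepsilon$-run.

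**Remark 2.1.** We comment on the scope of this definition.

(a) The form (1) is forced by invariance. Consider a deterministic rule that stores an operator, some vectors and any number of scalars, and that commutes with linear changes of variables. The $H_t$-isometries fixing $B_t$ must fix the output of the rule. They act as the full orthogonal group on the $H_t$-orthogonal complement of the range of $B_t$, and this gives (1). Moreover, $\Gamma_t$ determines $(H_t,B_t)$ up to a change of variables.

(b) In [2, 3, 5], the stored vectors are a subgradient $\bar g$ at the center and the aggregate $\tilde g$. The trial step is a multiple of $H_t\tilde g$, and the gradient difference is $g_t-\bar g$. Hence the SR1 update, and every other update in the Broyden family, has the form (1). The three-variable aggregation subproblem has matrix $\Gamma_t$. These methods therefore have memory 2 once their non-invariant features are switched off. Those features are the correction by a multiple of the identity and the uses of the Riemannian norm in tests, scalings and locality measures. Function values play no role, since they all vanish on our hard instances.

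(c) If $d_t$ is read as a test point, the definition also covers the ellipsoid method with boundedly many stored cuts, the method of [15], and the $r$-algorithm with any stepsize rule based on the matrices $\Gamma_t$.

(d) If the Riemannian metric could be used freely, the memory restriction would be empty. A method could store an orthonormal basis of the span of all answers as eigenvectors of $H_t$ with eigenvalues $2,3,\dots$, and fix their signs by storing their sum. It could then keep the coordinates of all answers as scalars and run the center-of-gravity method.

## 3 An optimal restricted memory method

### 3.1 Algorithm description

**Algorithm 1.** Set $\beta=1/(16n)$.

1. *Aggregation stage.* Start from $d_1=0$, and perform $n^2$ steps of $d_{t+1}=d_t-g_t/\|g_t\|$ with $H_t=\mathrm{id}$.
2. *Variable metric stage.* Restart with $t=1$, $d_1=0$ and $H_1=\mathrm{id}$. With $r_t=(1+2\beta^2)^{(t-1)/2}$, iterate
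$$a_t=\frac{g_t}{\langle g_t,H_tg_t\rangle^{1/2}},\qquad d_{t+1}=d_t-\beta r_tH_ta_t,\qquad H_{t+1}=H_t-\frac{\beta}{1+\beta}H_ta_t(H_ta_t)^\flat.$$

We have $H_{t+1}^{-1}=H_t^{-1}+\beta a_ta_t^\flat$. So this is a method with memory 1, whose stored vector is $H_t^{-1}d_t$.

The first stage is the perceptron. The second is an ellipsoid method with damped dilation, close to those in [15]. We analyze it through $\operatorname{tr}H_t^{-1/2}$, a potential familiar from [21]. This replaces the usual $\ln(1/\varepsilon)$ by $\ln(1/(n\varepsilon))$.

### 3.2 The number of null steps

**Theorem 3.1.** *Every $\varepsilon$-run of Algorithm 1 has length at most $130\,n^2\ln(1+(n\varepsilon)^{-2})$.*

*Proof.* After $N$ steps of the first stage, $\|d_{N+1}\|^2\le N$ and $-\langle d_{N+1},u\rangle\ge N\varepsilon$. Thus $N\le\varepsilon^{-2}$, which is Novikoff's bound [22]. This proves the claim when $\varepsilon>1/n$.

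Let $\varepsilon\le1/n$, and suppose that the second stage lasts $N$ steps. Put
$$z_t=d_t+u,\qquad q_t=\langle z_t,H_t^{-1}z_t\rangle,\qquad s_t=\langle a_t,z_t\rangle\ge\varepsilon\|a_t\|.$$
If $q_t\le r_t^2$, then $s_t\le r_t$, and so
$$q_{t+1}=q_t-2\beta r_ts_t+\beta^2r_t^2+\beta(s_t-\beta r_t)^2\le q_t-\beta r_ts_t+2\beta^2r_t^2.$$
Since $q_1=r_1=1$, induction gives $q_t\le r_t^2$ for all $t$, together with
$$\beta\varepsilon\sum_{t\le N}\|a_t\|\le r_{N+1}^2\le e^{2\beta^2N}.\tag{2}$$
The map $S\mapsto\operatorname{tr}S^{1/2}$ is concave, and $\|H_t^{1/2}a_t\|=1$. Therefore
$$\operatorname{tr}H_{t+1}^{-1/2}-\operatorname{tr}H_t^{-1/2}\le\tfrac\beta2\langle a_t,H_t^{1/2}a_t\rangle\le\tfrac\beta2\|a_t\|.$$
On the other hand, $\det H_{N+1}^{-1}=(1+\beta)^N$. The arithmetic-geometric mean inequality gives
$$\operatorname{tr}H_{N+1}^{-1/2}\ge n(1+\beta)^{N/(2n)}\ge ne^{4\beta^2N}.$$
Combining these estimates with (2), we get $4n\varepsilon\sinh(2\beta^2N)\le1$. Hence
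$$N\le128n^2\ln\Big(1+\frac1{2n\varepsilon}\Big)\le128n^2\ln\Big(1+\frac1{n^2\varepsilon^2}\Big).$$
The last logarithm is at least $\ln2$, so adding the $n^2$ steps of the first stage gives the result. ∎

## 4 The lower bound

Fix a method with memory $k$, where $1\le k\le n/(16\ln n)$. This forces $n\ge68$. We may assume $\tau_t=1$, because dividing $H_t$ by $\tau_1\cdots\tau_{t-1}$ only rescales the coefficients by known numbers.

Our oracle returns vectors that are $H_t$-orthogonal to everything the method stores. The method cannot tell such vectors apart. As a result, almost a whole basis can be returned in one *round*, after which only $k+1$ directions have to be set aside. After order $n/k$ rounds, which form an *epoch*, the directions set aside are brought back into use at the price of a constant factor in $\varepsilon$.

### 4.1 One round

At certain compression steps, called *checkpoints*, the oracle holds an $H_t$-orthonormal tuple $P$ of $k$ vectors and a matrix $F$ with $A_t=PF$. Step 1 is a checkpoint. The *record* at a checkpoint consists of $F$ and $\Gamma_1,\dots,\Gamma_{t-1}$. A tuple $X$ is *free* if $[P,X]$ is $H_t$-orthonormal.

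**Lemma 4.1.** *Let $[E,Z]$ be free at a checkpoint, where $E$ has $m$ vectors. Let the oracle return $\lambda_1Ee_1,\lambda_2Ee_2,\dots$, with all $\lambda_j>0$.*

*(i) Each of these answers satisfies $\langle g_t,d_t\rangle=0$.*

*(ii) If $m\ge n/2$, the oracle can stop after at least $n/4$ answers at a new checkpoint, with tuple $P'$, at which a tuple $[EQ,Y,Z]$ is free. Here $Q\in\mathbb R^{m\times(m-k)}$, the tuple $Y$ has $k$ vectors, and $[P',Y]=[P,E]G$ for a matrix $G$. The number of answers, the matrices $Q$ and $G$, and the new record depend only on the old record, $m$ and the $\lambda_j$.*

*Proof.* Call a quantity *known* if it depends only on the old record, $m$ and the $\lambda_j$. Let $H$ be the operator at the old checkpoint, and let $V_j$ consist of $P$ and the first $j$ vectors of $E$. We claim that after $j$ answers
$$A_t=V_jF_j,\qquad H_t=H+HV_jS_jV_j^*H,\tag{3}$$
with known matrices $F_j$ and $S_j$.

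This is clear for $j=0$. Suppose that it holds for some $j<m$. Then $d_t$ lies in the range of $HV_j$, which is orthogonal to $Ee_{j+1}$. This gives (i). Furthermore,
$$B_t=V_{j+1}\operatorname{diag}(F_j,\lambda_{j+1}),\qquad H_tV_{j+1}=HV_{j+1}\operatorname{diag}(I+S_j,1).$$
Hence $\Gamma_t$ is known, and so are $C_t$ and $M_t$. Substitution in (1) gives (3) for $j+1$.

For (ii), stop after the largest number $j\le m$ of answers that leads to a compression step. This number is known, and $j\ge m-n/4\ge n/4$. Put $V=[P,E]$. Padding (3) with zeros, we have $A_t=VF'$ and $H_t=H+HVSV^*H$. In particular, $H_tZ=HZ$ and $V^*H_tV=I+S$.

Choose a basis of $\mathbb R^{k+m}$ that is orthonormal for $I+S$ and whose first $k$ vectors span a space containing the columns of $F'$. Write its image under $V$ as $[P',W]$. Then $[W,Z]$ is free, and $W=PG_1+EG_2$, where $G_1$ has $k$ rows. Multiply $W$ on the right by an orthogonal matrix whose first $m-k$ columns lie in $\ker G_1$. The result has the form $[EQ,Y]$. All these choices can be made from known matrices. ∎

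The oracle may rotate a free tuple before returning it. The next lemma uses this freedom to prescribe the inner products of the answers with $u$, while making the remaining part of the answers unbiased.

**Lemma 4.2.** *Let $X$ be a tuple of $m+1$ vectors with $\rho=\|X^*u\|>0$. Put $\phi=XX^*u/\rho^2$, and define $\sigma\ge0$ by*
$$\|X\|_F^2=\rho^2\|\phi\|^2+m\sigma^2.$$
*Let $s\in\mathbb R^m$ satisfy $s\ge0$ and $\|s\|\le\rho$, and put $\zeta=(\rho^2-\|s\|^2)^{1/2}$. There is a random orthogonal matrix $O$, taking finitely many values, such that $[E,z]=XO$ has the following properties.*

*(i) $E^*u=s$ and $\langle z,u\rangle=\zeta$.*

*(ii) $E=\phi s^\top+U$, where $\mathbb E\,U=0$ and $\mathbb E\|UL\|_F^2\le\sigma^2\|L\|_F^2$ for every fixed matrix $L$ with $m$ rows.*

*(iii) $\mathbb E\|z\|^2\le\zeta^2\|\phi\|^2+\sigma^2$.*

*(iv) $\|Ee_j\|\le(m^{-1/2}+\sqrt2\,s_j/\rho)\|X\|_F$ for every $j\le m$.*

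*Proof.* Complete $X^*u/\rho$ to an orthonormal basis of $\mathbb R^{m+1}$. Then $X$ maps $X^*u/\rho$ to $\rho\phi$, and maps the other basis vectors to vectors $x_1,\dots,x_m$ orthogonal to $u$. Every real symmetric matrix is orthogonally similar to one with constant diagonal, so we can arrange that $\|x_j\|=\sigma$ for all $j$. With independent uniform signs, set
$$\hat X=[\pm x_1,\dots,\pm x_m,\rho\phi].$$
Let $\xi=(s,\zeta)/\rho$ and $v=(\xi+e_{m+1})/\|\xi+e_{m+1}\|$. The symmetric orthogonal matrix $O_0=2vv^\top-I$ maps $e_{m+1}$ to $\xi$. Define
$$[E,z]=\hat XO_0=\phi\,(s^\top,\zeta)+[\pm x_1,\dots,\pm x_m,0]\,O_0.$$
Statements (i)–(iii) follow, because the signs are independent and have mean zero.

Finally, $Ee_j=2v_j\hat Xv\mp x_j$. Since $\|\xi+e_{m+1}\|\ge\sqrt2$, we have $0\le2v_j\le\sqrt2\,s_j/\rho$. Also $\sigma\le m^{-1/2}\|X\|_F$. This proves (iv). ∎

We must choose $s$ so that the inner products with $u$ grow nearly as fast as the vectors themselves. One large entry and many small ones achieve this.

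**Lemma 4.3.** *Let $Q\ne0$ have $m\le n$ rows. Let $0<\eta\le1/(6\sqrt n)$ and $\alpha=(1-2\eta-n\eta^2)^{1/2}$. There is a unit vector $\xi\ge\eta\mathbf 1$ for which $\mu=\|Q^\top\xi\|$ satisfies*
$$\alpha^2\|Q\|_F^2\le m\mu^2,\qquad\text{and}\qquad\|Q^\top w\|\le4\mu\ \text{ whenever } w\ge0,\ \|w\|\le1.$$

*Proof.* Let $\xi$ maximize $\|Q^\top\xi\|$ over $\Xi=\{\xi:\xi\ge\eta\mathbf 1,\ \|\xi\|\le1\}$. The vectors $\alpha e_j+\eta\mathbf 1$ belong to $\Xi$. Averaging over $j$ gives
$$\mu^2\ge\frac{\alpha^2}m\|Q\|_F^2+\Big(\frac{2\alpha\eta}m+\eta^2\Big)\|Q^\top\mathbf 1\|^2.$$
This is the first inequality. It shows that $\mu>0$, and hence that $\|\xi\|=1$. The second inequality holds because $\eta\mathbf 1$ and $\eta\mathbf 1+w/2$ both belong to $\Xi$. ∎

### 4.2 One epoch

Put $p_0=\lfloor n/(8k)\rfloor$. Then $p_0\ge n/(16k)\ge\ln n$ and $p_0(k+1)\le n/4$. We say that an answer has *margin $\delta$* with respect to a vector $u$ if
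$$\langle g_t,d_t\rangle=0,\qquad\|g_t\|\le1,\qquad\langle g_t,u\rangle\ge\delta\max\{\|g_t\|,n^{-1/2}\}.\tag{4}$$

The following lemma is the main step. Its difficulty is that the method can carry information from one round to another, amplify it arbitrarily, and let the inner products with $u$ cancel. The oracle prevents this by altering its play from one suitably chosen round onward.

**Lemma 4.4.** *Let $1\le p\le p_0$. Suppose that at a checkpoint there is a free tuple $X_1$ of at least $3n/4$ vectors with $\|X_1\|_F\le\Lambda\|X_1^*u\|$. Then the oracle can give at least $np/4$ answers with margin $1/(120\Lambda\sqrt p)$ with respect to $u$, and reach a checkpoint with a free tuple $X'$ that has $k$ fewer vectors than $X_1$ and satisfies*
$$\|X'\|_F\le e^8\Lambda\|X'^*u\|.$$

*Proof.* **Step 1: the rounds.** In round $i=1,\dots,p$, the oracle holds a free tuple $X_i$ of $m_i+1$ vectors. It rotates $X_i$ into $[E_i,z_i]$ and sets $z_i$ aside. It then applies Lemma 4.1(ii) to $E_i$, with a common multiplier $\lambda_i$ and with $Z$ consisting of everything set aside so far. This produces a tuple $Y_i$, which is also set aside, and the tuples
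$$X_{i+1}=E_iQ_i,\qquad[P_{i+1},Y_i]=[P_i,E_i]G_i.\tag{5}$$
We have $m_{i+1}=m_i-k-1$, so $m_i\ge3n/4-p(k+1)\ge n/2$ for $i\le p$. Thus Lemma 4.1(ii) applies in every round, and at least $np/4$ answers are given.

The matrices $Q_i$ and $G_i$ depend on $\lambda_1,\dots,\lambda_i$, but not on the rotations. We can therefore fix them in advance. Let $\eta=1/(6\sqrt{np})$ and $\bar\rho_1=\|X_1^*u\|$. Recursively, put $\lambda_i=1/(3\Lambda\bar\rho_i)$, take $\xi_i$ and $\mu_i$ from Lemma 4.3 applied to $Q_i$, and put
$$\bar s_i=\bar\rho_i\xi_i,\qquad\bar\rho_{i+1}=\|Q_i^\top\bar s_i\|=\mu_i\bar\rho_i.$$
For later use, note that $\alpha^{2p}\ge1-2p\eta-pn\eta^2>1/2$.

After round $p$, the tuple $[X_{p+1},Y_1,\dots,Y_p,z_1,\dots,z_p]$ is free and has as many vectors as $X_1$. Eliminating $P_2,\dots,P_p$ by (5), we write $[X_{p+1},Y_1,\dots,Y_p]$ as a fixed linear expression in $P_1,E_1,\dots,E_p$. As in Lemma 4.1, a fixed rotation followed by the deletion of $k$ vectors removes the dependence on $P_1$. What remains is the free tuple
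$$X'=[Y,z_1,\dots,z_p],\qquad Y=\sum_{i=1}^pE_iL_i,$$
with fixed matrices $L_i$. For $i<p$, the tuple $E_i$ enters this expression only through the $2k$ vectors $[P_{i+1},Y_i]$. Consequently,
$$\sum_i\operatorname{rank}L_i\le2kp+n\le2n.\tag{6}$$

**Step 2: the inner products with $u$.** We next choose the vectors $s_i$ that will equal $E_i^*u$. Given $s_1,\dots,s_p$, write
$$\rho_1=\bar\rho_1,\qquad\rho_{i+1}=\|Q_i^\top s_i\|,\qquad\zeta_i=(\rho_i^2-\|s_i\|^2)^{1/2},\qquad y_j=\sum_{i\ge j}L_i^\top s_i.$$
The *basic schedule* is $s_i=\bar s_i$, and we denote its sums $y_j$ by $\bar y_j$. For $1\le l\le p$ and $w\in\mathbb R^{m_l}$ with $w\ge0$ and $\|w\|\le1$, the *schedule $(l,w)$* is
$$s_i=\bar s_i\ \ (i<l),\qquad s_l=\tfrac12\bar s_l+\tfrac1{16}\bar\rho_lw,\qquad s_i=\tfrac14\bar s_i\ \ (i>l).$$
For this schedule, Lemma 4.3 gives $\frac14\bar\rho_{l+1}\le\rho_{l+1}\le\frac34\bar\rho_{l+1}$. Hence every one of these schedules satisfies
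$$s_i\ge\tfrac14\eta\bar\rho_i\mathbf 1,\qquad\|s_i\|\le\rho_i,\qquad\tfrac14\bar\rho_i\le\rho_i\le\bar\rho_i,\qquad\rho_{i+1}\le\mu_i\rho_i,\tag{7}$$
and has at most two nonzero numbers $\zeta_i$. Define
$$K=\max_{1\le l\le p}\max\{\bar\rho_l,\ \|\bar y_l\|,\ \bar\rho_l\|L_l\|\}.$$
For the schedule $(l,w)$ we have $y_j=\bar y_j/4$ when $j>l$, and
$$y_j=\bar y_j-\tfrac34\bar y_l+\tfrac14L_l^\top\bar s_l+\tfrac1{16}\bar\rho_lL_l^\top w\qquad(j\le l).\tag{8}$$
So $\|y_j\|\le3K$ for every schedule and every $j$. We claim that some schedule satisfies
$$\|(y_1,\zeta_1,\dots,\zeta_p)\|\ge K/64.\tag{9}$$
There are three cases.

- If $K=\bar\rho_l$, the schedule $(l,0)$ has $\zeta_l=\sqrt3K/2$.
- If $K=\|\bar y_l\|$, then by (8) the vectors $y_1$ of the basic schedule and of $(l,0)$ differ by at least $K/2$. One of them has norm at least $K/4$.
- If $K=\bar\rho_l\|L_l\|$, take a unit vector at which $L_l^\top$ attains its norm. Its positive or its negative part $w$ satisfies $\|L_l^\top w\|\ge\|L_l\|/2$. By (8), the vectors $y_1$ of $(l,0)$ and $(l,w)$ differ by at least $K/32$. One of them has norm at least $K/64$.

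Fix a schedule satisfying (9).

**Step 3: the margins.** Choose the rotation in round $i$ by Lemma 4.2, with $s=s_i$ and fresh randomness. Denote the quantities of that lemma by $\phi_i$, $\sigma_i$ and $U_i$. By induction, $\|X_i^*u\|=\rho_i$ and $X_{i+1}^*u=Q_i^\top s_i$ for every outcome. In particular, (9) says that
$$\|X'^*u\|\ge K/64.\tag{10}$$
Let $\mathbb E_i$ denote expectation conditional on the rounds before round $i$. We have
$$X_{i+1}=\phi_i(Q_i^\top s_i)^\top+U_iQ_i.\tag{11}$$
By Lemma 4.2(ii), Lemma 4.3 and (7),
$$\mathbb E_i\|X_{i+1}\|_F^2\le\rho_{i+1}^2\|\phi_i\|^2+\sigma_i^2\|Q_i\|_F^2\le\alpha^{-2}\mu_i^2\|X_i\|_F^2.$$
Thus $\alpha^{2(i-1)}\|X_i\|_F^2/\bar\rho_i^2$ is a nonnegative supermartingale whose initial value is at most $\Lambda^2$. It follows that $\mathbb E\|X_i\|_F^2\le2\Lambda^2\bar\rho_i^2$, and hence
$$\mathbb E\|\phi_i\|^2\le32\Lambda^2,\qquad\mathbb E\,\sigma_i^2\le4\Lambda^2\bar\rho_i^2/n.\tag{12}$$
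By the maximal inequality for nonnegative supermartingales, with probability at least $3/4$ we have
$$\|X_i\|_F\le3\Lambda\bar\rho_i\qquad\text{for all }i\le p.\tag{13}$$

Suppose that (13) holds, and consider an answer $g=\lambda_iE_ie_j$. Then $\|g\|\le1$. By (7),
$$\langle g,u\rangle=\lambda_i(s_i)_j\ge\frac{\eta}{12\Lambda}=\frac1{72\Lambda\sqrt{np}}.$$
By Lemma 4.2(iv) and (7),
$$\frac{\|g\|}{\langle g,u\rangle}\le3\Lambda\bar\rho_i\Big(\frac1{\sqrt{m_i}\,(s_i)_j}+\frac{\sqrt2}{\rho_i}\Big)\le12\sqrt2\,\Lambda(6\sqrt p+1)\le120\Lambda\sqrt p.$$
Together with Lemma 4.1(i), these estimates give the stated margin.

**Step 4: the final tuple.** By (11),
$$\phi_{i+1}=\phi_i+U_iQ_iQ_i^\top s_i/\rho_{i+1}^2,$$
so $(\phi_i)$ is a martingale. With $\phi_0=0$, summation by parts gives
$$Y=\sum_{i=1}^p(\phi_i-\phi_{i-1})\,y_i^\top+\sum_{i=1}^pU_iL_i.$$
Within each sum, distinct terms are orthogonal in expectation. The first sum therefore has mean square at most
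$$9K^2\,\mathbb E\|\phi_p\|^2\le288\Lambda^2K^2.$$
By (6) and (12), the second has mean square at most
$$\sum_i\frac{4\Lambda^2\bar\rho_i^2}n\,\|L_i\|^2\operatorname{rank}L_i\le8\Lambda^2K^2.$$
Lemma 4.2(iii) and (12) give $\sum_i\mathbb E\|z_i\|^2\le(64+4p/n)\Lambda^2K^2\le65\Lambda^2K^2$. Altogether,
$$\mathbb E\|X'\|_F^2\le\big(2(288+8)+65\big)\Lambda^2K^2=657\Lambda^2K^2.$$
By Markov's inequality, $\|X'\|_F\le37\Lambda K$ with probability greater than $1/2$. So some outcome satisfies both this bound and (13), and the oracle plays that outcome. In view of (10) and $37\cdot64<e^8$, the proof is complete. ∎

### 4.3 The main theorem

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le n/(16\ln n)$ and $0<\varepsilon\le1$. Every method with memory $k$ has an $\varepsilon$-run of length at least*
$$c\,\frac{n^2}k\ln\Big(1+\frac k{n^2\varepsilon^2}\Big),$$
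*in which all answers satisfy (4) with $\delta=\varepsilon$ and a common unit vector $u$. In particular, for each fixed $k\ge1$ and all sufficiently large $n$,*
$$N_k(n,\varepsilon)=\Theta\Big(n^2\ln\Big(1+\frac1{n^2\varepsilon^2}\Big)\Big)\quad\text{uniformly in }\varepsilon\in(0,1].$$

*Proof.* At step 1, take a free tuple $X$ of $n-k$ vectors and a unit vector $u$ with $\|X^*u\|=\|X\|$. Then Lemma 4.4 applies with $\Lambda=\sqrt n$. We obtain the following statement.

(A) For $1\le p\le p_0$, there is a run of length at least $np/4$ with margin $e^{-9}/\sqrt{np}$.

Next we chain epochs $j=0,\dots,J-1$, each with $p=p_0$. Epoch $j$ uses a constant $\Lambda_j$ and has margin $\delta_j=1/(120\Lambda_j\sqrt{p_0})$, where $\Lambda_0=\sqrt n$. If $p_0$ does not divide $j$, we continue with the tuple left by the preceding epoch and put $\Lambda_j=e^8\Lambda_{j-1}$.

If $j>0$ is a multiple of $p_0$, we instead take a new free tuple $X$ of $n-k$ vectors and a unit vector $v$ with $\|X^*v\|=\|X\|$. We replace $u$ by $u\pm\delta_{j-1}v/4$, choosing the sign so that $\|X^*u\|\ge\delta_{j-1}\|X\|/4$. Then
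$$\frac{\|X\|_F}{\|X^*u\|}\le\frac{4\sqrt n}{\delta_{j-1}}\le480\,n\Lambda_{j-1},$$
so we may put $\Lambda_j=e^8n\Lambda_{j-1}$.

In this way every epoch starts with at least $n-p_0k\ge3n/4$ vectors. Since $p_0\ge\ln n$, we also have
$$\Lambda_j\le\sqrt n\,e^{8j}n^{j/p_0}\le\sqrt n\,e^{9j}.$$
The changes of $u$ made after epoch $j$ have total norm at most $\frac14\sum_{i\ge j}\delta_i\le\delta_j/2$. So the answers of epoch $j$ have margin $\delta_j/2$ with respect to the final vector $u$, whose norm is at most 2. After normalizing that vector, all answers have margin $\delta_{J-1}/4$. This proves a second statement.

(B) For every $J\ge1$, there is a run of length at least $Jnp_0/4$ with margin $e^{-9J}/\sqrt{np_0}$.

Now put $D=np_0$ and $a=1/(D\varepsilon^2)$. Then $D\ge n^2/(16k)$ and $a\ge k/(n\varepsilon)^2$. It suffices to find a run with margin $\varepsilon$ whose length is at least a constant times $D\ln(1+a)$. Note that $D\ln(1+a)\le\varepsilon^{-2}$.

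**Case 1:** $a\ge e^{18}$. Apply (B) with $J=\lfloor(\ln a)/18\rfloor$. The length is at least $D(\ln a)/144$.

**Case 2:** $a<e^{18}$ and $n\varepsilon^2\le e^{-18}$. Apply (A) with $p=\lfloor e^{-18}/(n\varepsilon^2)\rfloor$, which lies between 1 and $p_0$. The length is at least $e^{-18}\varepsilon^{-2}/8$.

**Case 3:** $n\varepsilon^2>e^{-18}$. Let $m=\min\{\lfloor\varepsilon^{-2}\rfloor,n-k\}$, so that $m\ge e^{-18}\varepsilon^{-2}/2$. Rotate a free tuple of $m$ vectors so that they are also orthogonal in the Riemannian metric, and return them scaled to unit length. By Lemma 4.1(i), these answers have margin $m^{-1/2}\ge\varepsilon$ with respect to their normalized sum.

This proves the lower bound. The last assertion follows from it and Theorem 3.1. ∎

Reading $d_t$ as a test point gives the corresponding statement for convex feasibility.

**Corollary 4.1.** *Let $1\le k\le n/(16\ln n)$ and $0<\varepsilon\le n^{-2}$. For every method with memory $k$ there is a system of linear inequalities whose solutions in the unit ball include a ball of radius $\varepsilon/4$, and a separation oracle for it, such that the first $cn^2\ln(1/\varepsilon)/k$ test points are all infeasible.*

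*Proof.* Take the run of Theorem 4.1 and the system $\langle g_t,y\rangle\le-\varepsilon/(4\sqrt n)$. The right-hand sides are constant, so they reveal nothing. The point $d_t$ violates the $t$th inequality. By (4), the ball with center $-u/2$ and radius $\varepsilon/4$ is feasible. Finally, $k/(n\varepsilon)^2\ge1/\varepsilon$. ∎

The ellipsoid method solves every such system in $O(n^2\ln(1/\varepsilon))$ steps. It is therefore optimal, up to a constant factor, among methods with bounded memory $k$.

## 5 Hard objective functions and limited memory

### 5.1 Realization on a manifold

We now show that the answers of our oracle come from a single function. Let $R_x$ be a diffeomorphism from a ball around $0_x$ onto a neighborhood of $x$. A Lipschitz function $\hat f$ on $T_x\mathcal M$ defines $f=\hat f\circ R_x^{-1}$ on that neighborhood, and
$$\partial\hat f(\xi)=\mathrm DR_x(\xi)^*\,\partial f(R_x(\xi)).$$
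Thus $\partial\hat f$ consists of the subgradients of $f$, carried to $T_x\mathcal M$ by the adjoint of the differentiated retraction. Functions that vanish at all queries while hiding a descent direction were also used in [23].

**Theorem 5.1.** *Let $1\le k\le n/(16\ln n)$ and $0<\varepsilon\le n^{-3}$. For every method with memory $k$ there are a run $(d_t,g_t)_{t\le N}$ with $N=\Omega(n^2\ln(1/\varepsilon)/k)$, a unit vector $v$, and a semialgebraic 1-Lipschitz function $\hat f$ with the following properties.*

*(i) For all $t\le N$ and $\tau\ge0$, we have $\hat f(\tau d_t)=0$ and $g_t\in\partial\hat f(\tau d_t)$. If $d_t\ne0$ and its ray is searched only once, then $\hat f=\langle g_t,\cdot\rangle$ near every nonzero point of that ray.*

*(ii) Every subgradient $g$ of $\hat f$, at every point, satisfies $\langle g,v\rangle\ge\varepsilon$.*

By (i), none of the first $N$ line searches finds descent, however many trial points it uses. By (ii), $\hat f$ decreases at rate at least $\varepsilon$ along $-v$, and no aggregate of its subgradients has norm below $\varepsilon$. The function is semismooth because it is Lipschitz and semialgebraic [24]. Conversely, for any 1-Lipschitz $\hat f$, Theorem 3.1 shows that $O(n^2\ln(1/\varepsilon))$ consecutive null steps of Algorithm 1 produce subgradients with a convex combination of norm below $\varepsilon$.

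*Proof.* Apply Theorem 4.1 at accuracy $\sqrt n\,\varepsilon^{3/4}$. Since $n^{-3}\varepsilon^{-3/2}\ge\varepsilon^{-1/2}$, we get a run of the required length with
$$\langle g_t,d_t\rangle=0,\qquad\|g_t\|\le1,\qquad\langle g_t,u\rangle\ge\varepsilon^{3/4}.$$
We may truncate it so that $N\le\varepsilon^{-2}$. Let $\ell_t$ be the closed ray through $d_t$. If $d_t=0$, let $\ell_t$ be a ray orthogonal to $g_t$ and different from all the other rays.

We first move $u$ away from the planes containing these rays. For each pair of rays, fix a two-dimensional subspace containing both. In the ball with center $u$ and radius $\varepsilon^{3/4}/2$, the points within $2\varepsilon$ of one such plane lie in the product of a disc of radius $\varepsilon^{3/4}/2$ and an $(n-2)$-dimensional ball of radius $2\varepsilon$. Their fraction of the volume is therefore at most
$$\frac n2\big(4\varepsilon^{1/4}\big)^{n-2}\le n\,\varepsilon^{(n-2)/8}\le\varepsilon^7,$$
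where we used $n\ge68$. There are at most $\varepsilon^{-4}$ planes, so some point of the ball is farther than $2\varepsilon$ from all of them. Let $v$ be its normalization. Then $v$ is farther than $\varepsilon$ from every plane, and $\langle g_t,v\rangle\ge\varepsilon^{3/4}/4\ge\varepsilon$.

Define
$$\mathcal G=\{g:\|g\|\le1,\ \langle g,v\rangle\ge\varepsilon\},\qquad h(y)=\max_{g\in\mathcal G}\langle g,y\rangle.$$
Each of our planes is orthogonal to an interior point of $\mathcal G$, namely a suitable multiple of the component of $v$ normal to it. Hence $h(y)>0$ for every nonzero $y$ in such a plane.

For each of the rays $\ell$, put $\psi_\ell(y)=\max\{\langle g_t,y\rangle:\ell_t=\ell\}$. This function is sublinear, vanishes on $\ell$, and satisfies $\psi_\ell\le h$. Consider the inequality
$$\psi_\ell(y)-\psi_{\ell'}(y')\le h(y-y').\tag{14}$$
It always holds when $\ell=\ell'$. When $\ell\ne\ell'$, it holds strictly for $y\in\ell$ and $y'\in\ell'$ with $\|y\|+\|y'\|=1$. By compactness and homogeneity, there are closed circular cones $\mathcal C_\ell$ of positive aperture around the rays such that (14) holds for all $y\in\mathcal C_\ell$ and $y'\in\mathcal C_{\ell'}$.

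Now take the McShane-type extension
$$\hat f(y)=\min_\ell\ \inf_{y'\in\mathcal C_\ell}\{\psi_\ell(y')+h(y-y')\}.$$
It is finite, because the expression in braces is at least $\psi_\ell(y)$. It is semialgebraic, and by (14) it equals $\psi_\ell$ on $\mathcal C_\ell$. This proves (i); at the origin we use that the graph of $\partial\hat f$ is closed.

Moreover, $\hat f(y)-\hat f(y')\le h(y-y')$ for all $y$ and $y'$. So $\hat f$ is 1-Lipschitz and its Clarke directional derivatives are bounded by $h$. Hence all its subgradients lie in $\mathcal G$, which proves (ii). ∎

### 5.2 Limited-memory updates

The limited-memory methods of [4, 5], started from the identity, build their operator from a few stored vectors. Their directions lie in the span of those vectors. They fit Definition 2.2 with $H_t\equiv\mathrm{id}$, and now the safeguards are covered too, since $\Gamma_t$ contains the Riemannian inner products. The following elementary observation completes the comparison.

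**Proposition 5.1.** *If $H_t\equiv\mathrm{id}$ and every $A_t$ has at most $n-2$ vectors, then there is an $\varepsilon$-run of $\lfloor\varepsilon^{-2}\rfloor$ unit vectors.*

*Proof.* Choose a unit vector $u$ orthogonal to the range of $A_1$, and let $\delta_t$ be its distance from the range of $A_t$. The orthogonal complement of that range has dimension at least 2. If $\delta_t\ge\varepsilon$, this complement contains a unit vector $g_t$ with $\langle g_t,u\rangle=\varepsilon$. This answer satisfies $\langle g_t,d_t\rangle=0$ and gives $\delta_{t+1}^2\ge\delta_t^2-\varepsilon^2$. Since $\delta_1=1$, the construction continues for all $t\le\varepsilon^{-2}$. ∎

## 6 Conclusions

At high accuracy, the worst-case number of consecutive null steps is of order $\varepsilon^{-2}$ with a few vectors, of order $n^2\ln(1/\varepsilon)$ when one invariantly updated operator is added, and $O(n\ln(1/\varepsilon))$ with a full bundle. A variable metric thus gives an exponential gain in the dependence on accuracy. However, no invariant updating formula recovers the factor $n$ lost by aggregation.

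Three questions are not settled here. Our bounds differ by a factor of up to order $k$, so they are not sharp when $k$ grows with $n$. The oracle anticipates the coefficients of the method, so randomized methods are not covered. Finally, the lower bounds concern separation oracles and nonconvex objectives; they do not exclude a faster rate for convex objectives with exact values and subgradients.
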